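# Basis Function Learning for Approximate Linear Programs: Exact Rates and Superlinear Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fathi and Lee (2026) learn the basis functions (BFs) of an approximate linear program by applying the Bellman operator to its current solution. They prove convergence, without a rate, for finite discounted Markov decision processes (MDPs). We strengthen this theorem in three ways. First, we determine the exact worst-case linear rate of their algorithm on general state spaces. Second, we show that penalizing the constraints, with the same rule for generating BFs, makes the convergence superlinear whenever the transitions are compact and have a bounded density. This holds from any start and uniformly over the costs, without smoothness of the value function or uniqueness of optimal actions. For Lipschitz densities and finitely many actions, $O(\log(1/\epsilon)/\log\log(1/\epsilon))$ BFs give uniform accuracy $\epsilon$, which is the best possible order for BFs generated by Bellman backups. Third, these guarantees survive constraint sampling, with no error floor and with sample sizes independent of the number of states.

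## 1. Introduction

The optimal value function of a discounted MDP solves a linear program with one variable per state. The approximate linear program (ALP) restricts that program to the span of a few BFs (Schweitzer and Seidmann 1985, de Farias and Van Roy 2003). Its accuracy is therefore decided by the choice of the BFs.

Few methods for making this choice come with a convergence guarantee. Klabjan and Adelman (2007) generate BFs for deterministic semi-Markov problems by solving nonlinear programs. Pakiman et al. (2025) draw $k$ random BFs and obtain an error of order $k^{-1/2}$. The closest work to ours is Fathi and Lee (2026), who append the Bellman backup of the current ALP solution, called a Bellman operator basis function (BOBF). Their Theorem 2 states that the weighted Bellman error tends to zero and that the method stops at an $\epsilon$-optimal estimate on finite state spaces. It gives no rate. They leave the continuous case open, and their sampled variants carry no guarantee of $\epsilon$-optimality.

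Related ideas appear outside the ALP literature. Shlakhter et al. (2010) accelerate value iteration by moving within the feasible region of the exact program. Parr et al. (2007) use Bellman residuals as BFs for a fixed policy. In that linear setting, Xia and Wainwright (2022) obtain superlinear convergence on general state spaces through Krylov theory. Some assumption on the transitions is necessary, since methods confined to the span of past backups cannot beat value iteration on all MDPs (Goyal and Grand-Clément 2023).

For control, the Bellman operator is nonsmooth and the Krylov structure is lost. Policy iteration is a form of Newton's method (Puterman and Brumelle 1979), but it evaluates a policy exactly at each step. Zhou et al. (2026) give a quasi-Newton method for finite MDPs with global linear and local superlinear convergence. Rakhsha et al. (2022) and De La Vega and Farahmand (2026) obtain fast linear rates from an accurate surrogate model. We know of no earlier BF learning method for control with a superlinear guarantee on general state spaces.

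This paper gives such a method. It takes the expectation of one new function per iteration and needs neither a surrogate model nor a discretization. Its main difference from BOBF is that violated constraints are penalized, a relaxation due to Petrik and Zilberstein (2009) and Desai et al. (2012). We also prove that a change is needed: with hard constraints, convergence can be merely linear, and far slower than value iteration, even when the transition kernel has rank two.

Section 2 fixes the notation. Section 3 determines the rate of the original algorithm. Section 4 presents the penalized method and our main result, Theorem 3. Section 5 treats constraint sampling, and Section 6 concludes. The longer proofs are in Appendix A.

## 2. MDP Formulation

Let $\mathcal S$ be a measurable state space and $\mathcal A$ a finite or countable action set. A compact metric action set on which the model is continuous may be replaced by a countable dense subset. All functions on $\mathcal S$ are bounded and measurable. The cost $c(s,a)$ is bounded and non-negative, the transition kernel is $p(\cdot\mid s,a)$, and the discount factor is $\gamma\in(0,1)$. Write
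$$
H:=\frac1{1-\gamma},\qquad (P_av)(s):=\int v\,dp(\cdot\mid s,a),\qquad \mathcal Tv:=\inf_{a}\{c(\cdot,a)+\gamma P_av\}.
$$
The optimal value function $V^*$ is the fixed point of $\mathcal T$.

Fix a state-relevance distribution $\nu$. We write $\nu(v)=\int v\,d\nu$, $\|v\|=\nu(|v|)$, $\|v\|_2=\nu(v^2)^{1/2}$, and $v^\pm=\max\{\pm v,0\}$. A policy $\pi$ is a measurable map from $\mathcal S$ to $\mathcal A$, and its occupancy distribution is $d^\pi_\nu=(1-\gamma)\sum_{t\ge0}\gamma^t\nu P_\pi^t$.

**Assumption 1 (Bounded density).** The kernel has a jointly measurable density $q(s'\mid s,a)\le K$ with respect to $\nu$. In this case we set $\kappa:=1+\gamma KH$.

**Assumption 2 (Compact transitions).** The set $\{(P_af)_{a\in\mathcal A}:\|f\|\le1\}$ is totally bounded for the seminorm $u\mapsto\|\sup_a|u_a|\,\|$.

Both assumptions hold in the setting of Fathi and Lee (2026), where the model is finite and $\nu$ has full support. By the Arzelà–Ascoli theorem, they also hold for continuous densities on compact metric spaces. Each assumption is used only where it is stated.

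### 2.1. Linear Program Framework

Call $V$ *feasible* if $V\le\mathcal TV$. By monotonicity, $\mathcal TV$ is then feasible and $V\le \mathcal TV\le V^*$. For a finite-dimensional space $L$ of functions,
$$
\mathrm{ALP}(L):\qquad \max\{\nu(V):\ V\in L,\ V\le \mathcal TV\}.
$$

For a constant $b$, we have $\mathcal T(U+Hb)-(U+Hb)=\mathcal TU-U-b$. This gives the bounds of MacQueen (1966):
$$
\mathcal TU-U\ge b\ \Rightarrow\ U+Hb\text{ is feasible},\qquad \mathcal TU-U\le b\ \Rightarrow\ V^*\le U+Hb.\tag{1}
$$

**Lemma 1 (Uniform certificate from a weighted residual).** *Let Assumption 1 hold. For any $V$, put $r=\mathcal TV-V$ and*
$$
\underline V:=\mathcal TV-(\kappa-1)\|r^-\|.
$$
*Then $\underline V$ is feasible and $V^*\le \mathcal TV+(\kappa-1)\|r^+\|$. In particular, $0\le V^*-\underline V\le(\kappa-1)\|r\|$ at every state.*

*Proof.* For all $U$ and $V$,
$$
\mathcal TU-\mathcal TV\le\gamma\sup_aP_a(U-V)\le\gamma K\|(U-V)^+\|.\tag{2}
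$$
Hence $-\gamma K\|r^-\|\le\mathcal T(\mathcal TV)-\mathcal TV\le\gamma K\|r^+\|$. Apply (1) with $U=\mathcal TV$. $\square$

## 3. Bellman Operator Basis Functions with Hard Constraints

We first recall the method of Fathi and Lee (2026), omitting its stopping rule.

> **Algorithm 1 (BOBF).** Start from the single BF $\mathbf 1$. At iteration $k$, let $L_k$ be the span of the current BFs, let $\tilde V_k$ solve $\mathrm{ALP}(L_k)$, and append $\mathcal T\tilde V_k$. Option 1 keeps all BFs. Option 2 keeps the last $n_{\max}$.

On infinite state spaces, our statements concern any run in which these programs attain their optima.

### 3.1. An Upper Bound for the Error

Let $C\ge1$ and $\alpha\in[0,1]$ satisfy
$$
d_\nu^\pi\le C\nu\ \text{ for all }\pi,\qquad p(\cdot\mid s,a)\ge\alpha\nu\ \text{ for all }(s,a).\tag{3}
$$
The first is a concentrability condition in the spirit of Munos (2007). The second always holds with $\alpha=0$. Define
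$$
\rho(\alpha,C):=1-\frac{1-\gamma+\gamma\alpha}{C}.
$$

**Theorem 1 (Rate of BOBF).** *Under (3), Algorithm 1 has the following properties.*

*a) Each iteration multiplies $\|V^*-\tilde V_k\|$ by at most $\rho(\alpha,C)$ under Option 1, and by at most $\rho(0,C)$ under Option 2.*

*b) If $|\mathcal S|=N$ and $\nu$ has full support, Option 1 reaches $\tilde V_k=V^*$ for some $k\le N-1$.*

*c) Under Assumption 1, one may take $C=1-\gamma+\gamma K$, and at every state*
$$
0\le V^*-\mathcal T\tilde V_k\le(\kappa-1)\|\mathcal T\tilde V_k-\tilde V_k\|\le(\kappa-1)\|V^*-\tilde V_k\|.
$$

Part (c) extends the termination theorem of Fathi and Lee to continuous spaces. It suffices to stop on the weighted residual and return the newest BF, and no regularity of the iterates is required. When $\alpha>0$, the factor $\rho(\alpha,C)$ is at most $1-\alpha/C$ for every discount factor.

### 3.2. A Matching Lower Bound

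**Theorem 2 (Sharpness of the rate).**

*a) Fix $\gamma\in(0,1)$, $\alpha\in[0,1)$, $C>1$, and $0<\rho<\rho(\alpha,C)$. There is a countable two-action MDP with a kernel of rank two, satisfying (3) and Assumptions 1 and 2, with the following property. Under Option 1, every ALP has a unique solution, and $\|V^*-\tilde V_k\|\ge b\rho^k$ for some $b>0$ and all $k$. For $\alpha=0$, this also holds under Option 2 with any $n_{\max}\ge2$.*

*b) For every $\gamma\in[0.9,1)$ and even $N\ge8$, there is a deterministic two-action MDP with $N$ states and uniform $\nu$ on which Option 1 retains at least one fifth of its initial error after $N/2-1$ iterations.*

Thus $\rho(\alpha,C)$ is the exact worst-case rate of BOBF. For fixed $\gamma\ge0.9$, BOBF may need $\Theta(N)$ iterations to reach an accuracy that value iteration reaches in $O(1)$.

The obstruction comes from the kinks of the BFs, at states where the greedy action changes. One constraint at such a state can forbid all extrapolation, however little weight the state carries. This suggests charging for violations in proportion to $\nu$.

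## 4. Penalized Bellman Operator Basis Function (PBOBF)

Assumption 1 holds throughout this section and the next. We replace the ALP by
$$
\mathrm{PLP}(L):\qquad\max_{V\in L}\ \ \nu(V)-2\kappa\,\|(V-\mathcal TV)^+\|.
$$
This is the ALP with one penalized slack variable per state. Its optimality gap relative to $V^*$ is
$$
J(V):=\nu(V^*-V)+2\kappa\|(V-\mathcal TV)^+\|.
$$

### 4.1. A Lower Bound for the Improvement

**Lemma 2 (Basic properties of PLP).** *For every $V$, the following hold.*

*(i) $\|V^*-V\|\le J(V)$, and $J(V^*)=0$.*

*(ii) $J$ is convex and $3\kappa^2$-Lipschitz with respect to $\|\cdot\|$.*

*(iii) $J(V)-J(\underline V)\ge\max\{\|\mathcal TV-V\|,\ J(V)/\kappa\}$.*

By (i) and (ii), PLP attains its optimum. Since $\underline V$ lies in the span of $\mathbf 1$ and $\mathcal TV$, part (iii) shows that a new BF gains at least the weighted Bellman error, even when $V$ is infeasible.

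To allow for sampling, we permit inexact solutions. Put $\tau:=1/(2\kappa)$, and call $V\in L$ an *accurate solution* of $\mathrm{PLP}(L)$ if $J(V)\le(1+\tau)\min_LJ$.

### 4.2. BF Learning Method

> **Algorithm 2 (PBOBF).** Choose a tolerance $\epsilon$ and either Option 1 ($n_{\max}=\infty$) or Option 2 ($1\le n_{\max}<\infty$). For $k=0,1,\dots$:
> 1. Let $L_k$ be spanned by $\mathbf 1$ and the last $\min\{k,n_{\max}\}$ of $\mathcal T\tilde V_0,\dots,\mathcal T\tilde V_{k-1}$.
> 2. Let $\tilde V_k$ be an accurate solution of $\mathrm{PLP}(L_k)$.
> 3. If $(\kappa-1)\|\mathcal T\tilde V_k-\tilde V_k\|\le\epsilon$, return the function $\underline V$ of Lemma 1 for $V=\tilde V_k$.

Write $J_k:=J(\tilde V_k)$. By Lemma 2, $\|\mathcal T\tilde V_k-\tilde V_k\|\le J_k$, so $J_k>0$ whenever the algorithm continues.

**Theorem 3 (Superlinear convergence of BF learning).** *Algorithm 2 has the following properties.*

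*a) We have $J_{k+1}\le(1-\tau)J_k$. For $0<\epsilon<\kappa J_0$, the algorithm stops within $\lceil2\kappa\ln(\kappa J_0/\epsilon)\rceil$ iterations. Its output satisfies $0\le V^*-\underline V\le\epsilon$ at every state.*

*b) Let Assumption 2 hold. For each $\theta>0$ there is an integer $n_\theta$, independent of the cost function and of $n_{\max}$, such that among any $n_{\max}$ consecutive iterations, all but at most $n_\theta$ satisfy $J_{k+1}\le\theta J_k$. In particular, under Option 1 with $\epsilon=0$, either $V^*$ is returned or*
$$
J_{k+1}/J_k\longrightarrow0 .
$$

*c) Let $\mathcal S\subseteq[0,1]^d$, let $\mathcal A$ be finite, and let $q(s'\mid s,a)$ be $\Lambda$-Lipschitz in $s$ for the maximum norm. Put $D=d+|\mathcal A|+2$ and $B=35000\,\kappa^{10}K\max\{\Lambda,2K\}$. Then, for every cost function and every positive integer $n\le n_{\max}/2$,*
$$
J_{k+2n}\le\big(Bn^{-1/D}\big)^nJ_k.
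$$
*Hence Option 1 stops after $O(\log(1/\epsilon)/\log\log(1/\epsilon))$ iterations as $\epsilon\to0$.*

*d) Let $\mathcal A$ be finite, and let $\pi^*$ be an optimal policy such that $P_{\pi^*}$ has rank $n\le n_{\max}/2$. Suppose that, for some $\beta>0$, the states at which an action other than $\pi^*(s)$ is within $t$ of optimal have $\nu$-measure $O(t^\beta)$. Then $J_{k+2n}=O(J_k^{1+n\beta/2})$, and the algorithm stops after $O(\log\log(1/\epsilon))$ iterations.*

The proof is unchanged if any fixed collection of BFs is added to every $L_k$.

The models of Theorem 2(a) satisfy the hypotheses of (b), (c), and (d). On them, BOBF needs $\Omega(\log(1/\epsilon))$ iterations even with unlimited memory. PBOBF needs $O(\log\log(1/\epsilon))$ iterations while storing the constant and four learned BFs.

The proof rests on the normalized errors of the learned BFs,
$$
g_k:=(V^*-\mathcal T\tilde V_k)/J_k.
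$$
These appear only in the analysis. Each iteration either produces an error in a new direction or makes large progress.

**Lemma 3 (New direction or large progress).** *Let $k_0\le k<k_0+n_{\max}$, and let $h_k$ be the $\|\cdot\|_2$-distance from $g_k$ to the span of $g_{k_0},\dots,g_{k-1}$. Then*
$$
J_{k+1}\le54\,\kappa^5h_kJ_k.
$$

Compactness limits the supply of new directions. For linear equations, this is the classical reason for the superlinear convergence of Krylov methods (see Moret 1997). Here the normalization also magnifies the differences between actions by the unbounded factor $1/J_k$. We control this by observing that the dependence on that factor is monotone.

The order of growth in part (c) cannot be improved.

**Proposition 1 (Optimal order for Lipschitz densities).** *There is a one-action MDP on $[0,1]$, with Lipschitz cost and density, with the following property. If a basis starts from $\mathbf 1$ and is enlarged $k$ times, each time by the backup of a function in its span, then every $V$ in the resulting span satisfies*
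$$
\|V^*-V\|\ge\tfrac12(\gamma/4)^k(k!)^{-3}.
$$

*Proof.* Let $\nu$ be Lebesgue measure and $\chi_j(s)=\cos(\pi js)$. Take $c=1+\chi_1$ and
$$
q(s'\mid s)=1+\tfrac12\sum_{j\ge1}j^{-3}\chi_{j+1}(s)\chi_j(s').
$$
This is a positive Lipschitz density, and $P\chi_j=\chi_{j+1}/(4j^3)$. Hence
$$
V^*=H+\sum_{j\ge0}(\gamma/4)^j(j!)^{-3}\chi_{j+1}.
$$
By induction, $V$ lies in the span of $\mathbf 1,\chi_1,\dots,\chi_k$. The claim follows from $\|V^*-V\|\ge\nu((V^*-V)\chi_{k+1})$. $\square$

## 5. Constraint Sampling Scheme

The constraint sampling bounds of de Farias and Van Roy (2004) and Fathi and Lee (2026) contain an additive error governed by the sample size. Theorem 3 needs only a fixed *relative* accuracy. We obtain it by adapting the sampling distribution to the basis, as Clarkson (2005) and Dasgupta et al. (2009) do for $\ell_1$ regression.

### 5.1. The Sampled Program

Let $L$ have dimension $\ell$ modulo $\nu$-null functions. Auerbach's lemma states that every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Let $b_1,\dots,b_\ell$ be such a basis for $\|\cdot\|$. Every $f$ in its span satisfies $|f|\le\|f\|\sum_j|b_j|$ pointwise.

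Draw $s_1,\dots,s_M$ independently from the distribution with $\nu$-density
$$
\psi:=\frac{K+\sum_j|b_j|}{K+\ell}.
$$
The reduced program, over $V$ in the span of the $b_j$ and slacks $x_i\ge0$, is
$$
\max\ \ \nu(V)-\frac{2\kappa}M\sum_{i=1}^M\frac{x_i}{\psi(s_i)}
\quad\text{s.t.}\quad V(s_i)\le c(s_i,a)+\gamma(P_aV)(s_i)+x_i\quad\forall i,a.
$$

**Theorem 4 (Convergence under constraint sampling).** *Let $\delta\in(0,1)$ and $\Theta=4\kappa^2(K+\ell)$. If*
$$
M\ge72\,\Theta^2\big(\ell\ln(25\Theta)+\ln(1/\delta)\big),
$$
*then, with probability at least $1-\delta$, the reduced program attains its optimum and all its solutions are accurate for $\mathrm{PLP}(L)$. If iteration $k$ of Algorithm 2 uses a fresh sample with $\delta$ replaced by $\delta/((k+1)(k+2))$, all conclusions of Theorem 3 hold with probability at least $1-\delta$.*

### 5.2. Discussions

The sample size does not involve the number of states or their dimension, except through $K$. Under Option 2, $\ell\le n_{\max}+1$, and the tolerance enters the sample size per iteration only through the union bound, as a term of order $\log\log(1/\epsilon)$.

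Theorem 4 reduces the number of constraints, but it keeps the exact Bellman operator in the definition of the BFs. It treats integrals against $p$ and $\nu$, and draws from $\psi$, as available. It therefore does not cover the cheaper hybrid operator of Fathi and Lee, which updates only a curated set of states.

## 6. Conclusion

With hard constraints, Bellman operator BF learning has worst-case rate exactly $\rho(\alpha,C)$, even for kernels of rank two. With penalized constraints, the same BF rule converges superlinearly for compact transitions with a bounded density. It attains the optimal order in $\epsilon$ for Lipschitz densities and tolerates constraint sampling.

Two limitations remain. The superlinear bounds have large constants that grow with $\kappa$, so they describe the high-accuracy regime, and we report no experiments. Also, Assumption 1 excludes continuous models with deterministic state components, such as perishable inventory, when $\nu$ has a density. For these models only Theorem 1(a) applies, and only when $C$ is finite.

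## Appendix A

### Proof of Theorem 1

Write $V=\tilde V_k$ and $r=\mathcal TV-V\ge0$. For $\zeta>0$, choose a policy $\pi$ that attains the infimum in $\mathcal TV$ within $\zeta$. Comparing $V^*$ with the cost of $\pi$ gives
$$
0\le V^*-V\le\sum_{t\ge0}\gamma^tP_\pi^t(r+\zeta).
$$
Integrating, using (3), and letting $\zeta\to0$ yields $\|V^*-V\|\le HC\|r\|$.

Under either option, $\mathcal TV$ is feasible for the next program, so the objective gains at least $\|r\|$. Moreover, $\mathcal T(\mathcal TV)-\mathcal TV\ge\gamma\inf_aP_ar\ge\gamma\alpha\|r\|$. By (1), $\mathcal TV+H\gamma\alpha\|r\|$ is feasible. Under Option 1 this function lies in $L_{k+1}$, so the gain is at least $H(1-\gamma+\gamma\alpha)\|r\|$. For feasible functions, the gain in the objective equals the decrease in the error. This proves (a).

For (b), if $\mathcal TV\in L_k$, then optimality of $V$ forces $\|r\|=0$, so $V=V^*$. Otherwise the dimension increases. Once it reaches $N$, the span contains $V^*$.

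For (c), we have $d^\pi_\nu=(1-\gamma)\nu+\gamma d^\pi_\nu P_\pi\le(1-\gamma+\gamma K)\nu$. The displayed bounds follow from Lemma 1 and $0\le r\le V^*-V$. $\square$

### Proof of Theorem 2

*Step 1 (the model).* Fix $\eta\in(0,1)$ and put $\xi=\gamma+\eta(1-\gamma)$. Define
$$
v_0=0,\qquad v_1=1,\qquad t_j=\eta+\gamma v_j\ \ (j\ge0),\qquad v_{k+1}=t_k/\xi\ \ (k\ge1).
$$
Since $\eta+\gamma H=\xi H$,
$$
H-v_k=\gamma H(\gamma/\xi)^{k-1}\qquad(k\ge1).\tag{4}
$$
Thus $0<t_0<t_1<\dots<\xi H<H$.

The states are $o,m,x,y_0,y_1,\dots$, with the following deterministic transitions.

| State | Cost | Successor |
|---|---|---|
| $o$ | $0$ | $o$ |
| $m$ | $1$ | $m$ |
| $x$ | $0$ | $m$ |
| $y_j$, action "stop" | $t_j$ | $o$ |
| $y_j$, action "go" | $\eta$ | $m$ |

At $o$, $m$, and $x$, the second action has the same successor and costs one unit more. Then $V^*(m)=H$, $V^*(x)=\gamma H$, and $0\le V^*\le H$.

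Let $\nu$ have full support and define
$$
Q_i:=\eta\nu(x)-(1-\eta)\nu(m)-\sum_{j\le i}\nu(y_j)t_j .
$$
Assume $Q_0>0$ under Option 1, and $Q_i>0$ for all $i$ under Option 2. We show by induction that $\tilde V_k$ is unique, with $\tilde V_k(o)=0$ and $\tilde V_k(m)=v_k$. Given this for index $j$, the BF $\phi_j=\mathcal T\tilde V_j$ is
$$
\phi_j(o)=0,\quad\phi_j(x)=t_j-\eta,\quad\phi_j(m)=t_j+1-\eta,\quad\phi_j(y_l)=\min\{t_l,t_j\}.
$$

*Step 2 (the first programs).* Write a candidate as $V=W-Hu$, where $W=\sum_j\lambda_j\phi_j$ and $u$ is a scalar, equal to zero once $\mathbf 1$ has been discarded. The constraints read $W\le c(\cdot,a)+u+\gamma P_aW$. The constraint at $o$ is $u\ge0$, so $\tilde V_0=0$.

In the next program, "stop" at $y_0$ gives $\lambda_0\le1+u/\eta$. The objective is $\lambda_0\nu(\phi_0)-Hu$, and $Q_0>0$ implies $0<\nu(\phi_0)<\eta$. Hence the unique solution is $\tilde V_1=\phi_0$.

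*Step 3 (the induction).* Let $k\ge1$, and let the retained learned BFs be $\phi_i,\dots,\phi_k$, where $i<k$. Put $\sigma=\sum_j\lambda_j$ and $z_j=W(y_j)$. Then
$$
z_j=\sigma t_j\ (j\le i),\qquad z_j=z_k\ (j\ge k),\qquad W(x)=z_k-\eta\sigma,\qquad W(m)=z_k+(1-\eta)\sigma.
$$
The matrix $(\min\{t_l,t_j\})_{i\le l,j\le k}$ is invertible, so $(\sigma,z_{i+1},\dots,z_k)$ are free coordinates for $W$. With $R=\nu(x)+\nu(m)+\sum_{j\ge k}\nu(y_j)$, the objective is
$$
-Hu-Q_i\sigma+\sum_{i<j<k}\nu(y_j)z_j+Rz_k .
$$

Keep for the moment only the constraints at $o$, at $x$, and for "stop" at $y_{i+1},\dots,y_k$:
$$
u\ge0,\qquad \xi\sigma\ge(1-\gamma)z_k-u,\qquad z_j\le t_j+u\quad(i<j\le k).
$$
Since $Q_i>0$, it is optimal to make the second constraint tight. After eliminating $\sigma$, the coefficient of $z_k$ is $R-(1-\gamma)Q_i/\xi$. This is positive because $Q_i/\xi\le\nu(x)$. It is therefore optimal to set $z_j=t_j+u$. The coefficient of $u$ is then at most $-H+1+\gamma<0$. The unique maximizer of the relaxed program is thus
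$$
u=0,\qquad z_j=t_j\ \ (i<j\le k),\qquad\sigma=(1-\gamma)t_k/\xi\in(0,1).
$$

It has $W(m)=t_k/\xi=v_{k+1}$. It also satisfies the omitted constraints, since $v_{k+1}\le H$, $z_j\le t_j$ for all $j$, and $z_j\le t_k\le\eta+\gamma v_{k+1}$. This completes the induction. The constraint at $x$ and (4) now give
$$
\|V^*-\tilde V_k\|\ge\nu(x)\,\gamma^2H(\gamma/\xi)^{k-1}\qquad(k\ge1).\tag{5}
$$

*Step 4 (part (a) with $\alpha=0$).* Let $\eta_0=\gamma/(C-1+\gamma)$. At $\eta=\eta_0$ we have $\gamma/\xi=\rho(0,C)$. Choose $\eta_0<\eta'<\eta<1$ with $\gamma/\xi\ge\rho$, and set
$$
\nu(m)=\tfrac{\eta'}2,\qquad\nu(x)=\tfrac{1-\eta'}2,\qquad\nu(y_j)=\zeta2^{-j-1},\qquad\nu(o)=\tfrac12-\zeta.
$$
For small $\zeta>0$, we have $Q_i\ge(\eta-\eta')/2-\zeta H>0$. For every policy, the ratio $d_\nu^\pi/\nu$ equals $1-\gamma$ at $x$ and at each $y_j$. As $\zeta\to0$, it tends, uniformly over policies, to $1$ at $o$ and to $1+\gamma(1-\eta')/\eta'<C$ at $m$. Hence (3) holds for small $\zeta$, and (5) gives the claim.

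*Step 5 (part (a) with $\alpha>0$).* We use the classical equivalence between mixing and extra discounting (see Morton and Wecker 1977). Build the model above for the discount factor $\gamma'=\gamma(1-\alpha)$, with kernel $p'$ and Bellman operator $\mathcal T'$. Take $p=\alpha\nu+(1-\alpha)p'$ with discount factor $\gamma$. Both models have the same occupancy distributions, since these solve $d=(1-\gamma')\nu+\gamma'dP'_\pi$.

The map $V\mapsto V'=V-\frac{\gamma\alpha}{1-\gamma'}\nu(V)$ is a linear bijection of any space containing $\mathbf 1$, and
$$
\mathcal T'V'-V'=\mathcal TV-V,\qquad\nu(V')=\frac{1-\gamma}{1-\gamma'}\,\nu(V).
$$
The BFs $\mathcal T'V'$ and $\mathcal TV$ differ by a constant. Hence the two runs of Option 1 correspond, and their errors are proportional. Finally, $1-(1-\gamma')/C=\rho(\alpha,C)$.

The kernel has two distinct rows, each with a bounded density, so Assumptions 1 and 2 hold. Placing the $y_j$ in $[0,1/4]$ and $x,m,o$ at $1/2,3/4,1$ makes the density Lipschitz in $s$. The suboptimality of "go" at $y_j$ and the weight $\nu(y_j)$ both decay geometrically, so the hypothesis of Theorem 3(d) holds as well.

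*Step 6 (part (b)).* Let $n=N/2-1\ge3$ and $\eta=2/n$. Keep only $y_0,\dots,y_{n-1}$, replace $x$ by $n$ identical copies, and let $\nu$ be uniform. With $\nu(x)=n/N\ge3/8$ denoting the total weight of the copies, we have $Q_0=1/N>0$. Steps 2 and 3 determine $\tilde V_0,\dots,\tilde V_n$ as before. By (5), the error of $\tilde V_n$ is at least
$$
\tfrac38\gamma^2e^{-2(1-\gamma)/\gamma}H>H/5.
$$
The initial error is at most $H$. $\square$

### Proof of Lemma 2

Let $r=\mathcal TV-V$ and $R_\pm=\|r^\pm\|$. Lemma 1 gives $V-V^*\le r^-+(\kappa-1)R_-$, so $\|(V-V^*)^+\|\le\kappa R_-$. Part (i) follows from
$$
\|V^*-V\|=\nu(V^*-V)+2\|(V-V^*)^+\|.
$$

The function $J$ is convex because $\mathcal T$ is concave. By (2), its Lipschitz constant is at most $1+2\kappa(1+\gamma K)\le3\kappa^2$. This proves (ii).

Since $\underline V$ is feasible, it pays no penalty, and
$$
J(V)-J(\underline V)=\nu(\underline V-V)+2\kappa R_-=R_++\kappa R_-\ge\|r\|.
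$$
The upper bound in Lemma 1 gives $\nu(V^*-V)\le\kappa R_+-R_-$. Therefore
$$
J(V)\le\kappa R_++(2\kappa-1)R_-\le\kappa(R_++\kappa R_-),
$$
which proves (iii). $\square$

### Proof of Theorem 3(a)

By Lemma 2(iii), some constant shift of $\mathcal T\tilde V_k$ has gap at most $(1-2\tau)J_k$. It lies in $L_{k+1}$, so
$$
J_{k+1}\le(1+\tau)(1-2\tau)J_k\le(1-\tau)J_k.
$$
The bound on the number of iterations follows from $\|\mathcal T\tilde V_k-\tilde V_k\|\le J_k$. The accuracy of the output is Lemma 1. $\square$

### Proof of Lemma 3

Write $\phi=\mathcal T\tilde V_k$.

*Step 1 (the new BF is far from the old span).* Let $b$ be a constant with $J(\phi-b)\le(1-2\tau)J_k$. For $U\in L_k$, we have $U-b\in L_k$. Accuracy of $\tilde V_k$ and Lemma 2(ii) give
$$
(1-\tau)J_k\le J(U-b)\le(1-2\tau)J_k+3\kappa^2\|\phi-U\|.
$$
Hence
$$
\|\phi-U\|\ge\frac{J_k}{6\kappa^3}\qquad\text{for all }U\in L_k.\tag{6}
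$$

*Step 2 (an approximate linear relation).* Write $g_k=\sum_{j=k_0}^{k-1}a_jg_j+e$ with $\|e\|\le\|e\|_2=h_k$. Multiplying by $J_k$ and collecting the multiples of $V^*$ gives
$$
\phi=\mu V^*+W-J_ke.\tag{7}
$$
Here $\mu$ is a scalar and $W$ is a combination of $\mathcal T\tilde V_{k_0},\dots,\mathcal T\tilde V_{k-1}$. Since $k<k_0+n_{\max}$, we have $W\in L_k\cap L_{k+1}$.

Apply (6) to $U=\mu\tilde V_k+W$. As $\|V^*-\tilde V_k\|\le J_k$, we obtain $|\mu|+h_k\ge1/(6\kappa^3)$.

*Step 3 (solving for $V^*$).* If $h_k>1/(12\kappa^3)$, the claim follows from $J_{k+1}\le J_k$. Otherwise $|\mu|\ge1/(12\kappa^3)$. By (7), the function $(\phi-W)/\mu\in L_{k+1}$ is within $12\kappa^3h_kJ_k$ of $V^*$. Lemma 2 and accuracy of $\tilde V_{k+1}$ give
$$
J_{k+1}\le\tfrac32\cdot3\kappa^2\cdot12\kappa^3h_kJ_k=54\kappa^5h_kJ_k.\qquad\square
$$

### Proof of Theorem 3(b)–(d)

*Step 1 (the form of the errors).* Let $A_a=c(\cdot,a)+\gamma P_aV^*-V^*$, so that $A_a\ge0$ and $\inf_aA_a=0$. For a family $u=(u_a)$ of functions with $|u_a|\le K$, and for $t\ge0$, put
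$$
G(u,t):=\sup_a\{u_a-tA_a\}.
$$
Then $|G(u,t)|\le K$ and $|G(u,t)-G(u',t)|\le\sup_a|u_a-u'_a|$. The function $f_k=(V^*-\tilde V_k)/J_k$ has $\|f_k\|\le1$, so $|P_af_k|\le K$, and
$$
g_k=G\big((\gamma P_af_k)_a,\ 1/J_k\big).\tag{8}
$$

*Step 2 (covering the scale parameter).* Fix $u$, a number $\eta>0$, and a set $E$ with $\nu(E)>0$. Let $m(t)\in[-K,K]$ be the average of $G(u,t)$ over $E$. Since $G(u,t)$ is pointwise non-increasing in $t$,
$$
\int_E\big(G(u,t)-G(u,t')\big)^2d\nu\le2K\nu(E)\,|m(t)-m(t')|.
$$
Split $[-K,K]$ into intervals of length at most $\eta^2/(2K)$, and choose one value of $t$ for each interval that $m$ meets. Thus the family $\{G(u,t):t\ge0\}$ is approximated in $L^2(E,\nu)$, within $\eta\sqrt{\nu(E)}$, by at most $\lceil4K^2/\eta^2\rceil$ of its members. This number does not depend on the costs.

*Step 3 (part (b)).* Let $\eta=\theta/(216\kappa^5)$. By Assumption 2, there are $f^1,\dots,f^I$ in the unit ball such that every $f$ in the unit ball satisfies
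$$
\big\|\sup_a|P_a(f-f^i)|\,\big\|\le\eta^2/(2K)
$$
for some $i$. The function inside the norm is at most $2K$, so its $\|\cdot\|_2$-norm is at most $\eta$.

By (8) and Step 2 with $E=\mathcal S$, all the $g_k$ lie in a union of $n_\theta:=I\lceil4K^2/\eta^2\rceil$ balls of $\|\cdot\|_2$-radius $2\eta$. Assign each $g_k$ to one ball containing it. Within a block of at most $n_{\max}$ consecutive iterations, every $g_k$ other than the first assigned to its ball has $h_k\le4\eta$. For these iterations, Lemma 3 gives $J_{k+1}\le\theta J_k$.

*Step 4 (a volume bound).* Suppose $2n\le n_{\max}$ and each of $g_k,\dots,g_{k+2n-1}$ is within $\|\cdot\|_2$-distance $w$ of a common subspace of dimension at most $n$. We claim that
$$
J_{k+2n}\le\big(5832\,\kappa^{10}Kw\big)^nJ_k.\tag{9}
$$
We use the determinant argument of DeVore et al. (2013). Let $\sigma_1\ge\dots\ge\sigma_{2n}$ be the singular values of the map from $\mathbb R^{2n}$ to $L^2(\nu)$ whose columns are these functions. With $k_0=k$, Gram–Schmidt orthogonalization gives $\prod_jh_j=\prod_i\sigma_i$.

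Since $\|g_j\|_2\le K$, we have $\sum_{i\le n}\sigma_i^2\le2nK^2$. The Eckart–Young theorem gives $\sum_{i>n}\sigma_i^2\le2nw^2$. By the inequality of arithmetic and geometric means, $\prod_jh_j\le(2Kw)^n$. Multiplying the $2n$ inequalities of Lemma 3 gives (9).

*Step 5 (part (c)).* Let $j=\lfloor n^{1/D}\rfloor\ge n^{1/D}/2$ and $\eta=\max\{\Lambda,2K\}/j$. Partition $[0,1]^d$ into $j^d$ cubes of side $1/j$. If $\|f\|\le1$, each $P_af$ varies by at most $\eta$ on a cube.

Choose a grid of $j$ points that approximates $[-K,K]$ within $\eta$. On each cube, $(\gamma P_af)_a$ is then uniformly within $2\eta$ of one of $j^{|\mathcal A|}$ constant vectors $u$. For each cube of positive measure and each such $u$, Step 2 supplies at most $j^2$ functions, which we extend by zero outside the cube.

These functions span a space of dimension at most $j^D\le n$. By (8), every normalized error is approximated on each cube $E$ within $3\eta\sqrt{\nu(E)}$. Summing the squares over the cubes shows that (9) applies with
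$$
w=3\eta\le6\max\{\Lambda,2K\}\,n^{-1/D}.
$$
This is the stated inequality. Taking $k=0$ gives $J_{2n}\le\exp(-D^{-1}n\ln n+O(n))$, and the bound on the number of iterations follows.

*Step 6 (part (d)).* For $j\ge k$ we have $J_j\le J_k$. At a state where $A_a>2KJ_k$ for every $a\ne\pi^*(s)$, the supremum defining $g_j$ in (8) is attained at $\pi^*(s)$. Thus $g_j=\gamma P_{\pi^*}f_j$ outside a set of measure $O(J_k^\beta)$, and the two functions differ by at most $2K$ on that set.

Apply (9) to the range of $P_{\pi^*}$ with $w=O(J_k^{\beta/2})$. This gives $J_{k+2n}=O(J_k^{1+n\beta/2})$. Since $J_k\to0$ by part (a), the decay is eventually doubly exponential. $\square$

### Proof of Theorem 4

The gap $J$ depends only on the $\nu$-equivalence class of its argument, so it has a minimizer $\bar V$ over $L$ in the span of the $b_j$. Put
$$
X_i(V)=\frac{2\kappa\,(V-\mathcal TV)^+(s_i)}{\psi(s_i)},\qquad \hat J(V)=\nu(V^*-V)+\frac1M\sum_iX_i(V).
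$$
The reduced program minimizes the convex function $\hat J$, and $\mathbb E\hat J=J$. By (2) and the choice of $\psi$, each $X_i$ is Lipschitz on this span with constant $2\kappa(K+\ell)=\tau\Theta$.

Define
$$
Z(f)=\hat J(\bar V+f)-\hat J(\bar V)-J(\bar V+f)+J(\bar V),
$$
which is $2\tau\Theta$-Lipschitz. Fix $u>J(\bar V)$. For $\|f\|\le3u$, the variable $Z(f)$ is the centered average of $M$ independent variables with values in $[-3\tau\Theta u,3\tau\Theta u]$. Hoeffding's inequality gives
$$
\Pr\big(Z(f)\le-\tau u/2\big)\le\exp\big(-M/(72\Theta^2)\big).
$$
The ball $\|f\|\le3u$ has a net of mesh $u/(4\Theta)$ with at most $(1+24\Theta)^\ell$ points. Hence, with probability at least $1-\delta$, we have $Z>-\tau u$ on the whole ball.

On this event,
$$
\hat J(V)\le\hat J(\bar V)\quad\Longrightarrow\quad J(V)\le J(\bar V)+\tau u.\tag{10}
$$
Otherwise, the segment from $\bar V$ to $V$ would contain a point $V'$ with $J(V')=J(\bar V)+\tau u$ and, by convexity, $\hat J(V')\le\hat J(\bar V)$. Lemma 2(i) would give $\|V'-\bar V\|\le J(V')+J(\bar V)\le3u$, while $Z(V'-\bar V)\le-\tau u$. This is a contradiction.

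The events on which (10) holds decrease as $u\downarrow J(\bar V)$. Their intersection therefore has probability at least $1-\delta$. On it, the sublevel set $\{\hat J\le\hat J(\bar V)\}$ consists of accurate solutions. This set is closed, and it is bounded by Lemma 2(i), so the minimum of $\hat J$ is attained.

For the last claim, apply this bound at each iteration conditionally on the past. The failure probabilities sum to at most $\delta$, and Theorem 3 applies to every sequence of accurate solutions. $\square$
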